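# Finite Ambiguity and Time-Uniform Particle Filtering in Pairwise and Triplet Markov Models with Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle filters can be written down for Pairwise and Triplet Markov Models (PMM, TMM) just as for Hidden Markov Models. We ask when they remain accurate over an unbounded horizon.

We first consider the exact filter of a homogeneous ergodic PMM with a transition density. The density may vanish, and no continuity or compactness is assumed. We show that there is a finite integer $c$ such that the filter is asymptotically a mixture of $c$ laws which do not depend on the initial law. The filter forgets its initial law if and only if $c=1$.

We next consider the bootstrap particle filter with multinomial resampling, and show that forgetting is *necessary* for time-uniform consistency. If $c\ge2$, the stationary model produces an error of order one for every number $N$ of particles. Forgetting is also *sufficient* when the transition density has an integrable envelope and the likelihood of each observation is bounded away from zero. The error is then $O(N^{-1/2})$ uniformly in time. These results apply to TMM, with the auxiliary process included in the hidden state.

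## 1 Introduction

The filtering problem consists in computing, as observations $y_0,y_1,\dots$ arrive, the conditional law of a hidden process $x$. Particle filters (Gordon et al. 1993) approximate this law by $N$ weighted samples. They were designed for Hidden Markov Models (HMM). Desbouvries and Pieczynski (2003) extended them to PMM, in which only the pair $(x,y)$ is Markovian, and to TMM, in which $(x,r,y)$ is Markovian for some auxiliary process $r$. Such an algorithm is meant to run indefinitely, so one needs to know whether its errors accumulate.

For HMM, this question is usually answered by showing that the exact filter forgets its initial law. Del Moral and Guionnet (2001) obtained time-uniform bounds in this way under mixing conditions. Later work treats time averages (van Handel 2009b), asymptotic variances (Whiteley 2013; Douc et al. 2014) and classes of non-compact models (Del Moral and Gerber 2026). These works give sufficient conditions.

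Forgetting has itself been studied since Blackwell (1957) and Kunita (1971). Kaijser (1975) showed that it can fail for an ergodic finite chain; see also Baxendale et al. (2004). For countable HMM the problem was settled by Chigansky and van Handel (2010), following Kochman and Reeds (2006). On general spaces, van Handel (2009a) and Tong and van Handel (2012) proved forgetting under a nondegeneracy assumption. Lember and Sova (2021) gave sufficient conditions for PMM with finitely many hidden states. Nondegeneracy, however, excludes a characteristic feature of PMM: the observations may decide which transitions of $x$ are possible.

This paper treats ergodic PMM with a transition density, without nondegeneracy. Call two initial laws *twins* if they give the observations the same distribution while their filters remain mutually singular forever. We show:

- that families of twins have bounded size, and that twins are the only obstruction to forgetting and to unique ergodicity of the filter (Theorem 1);
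- that in the presence of twins the bootstrap particle filter is not consistent uniformly in time (Theorem 2);
- that in their absence its error is $O(N^{-1/2})$ uniformly in time, given an upper bound on the transition density and a lower bound on the likelihood (Theorem 3).

The last result needs no lower bound on the transitions of $x$. To our knowledge, Theorems 2 and 3 give the first equivalence between forgetting and time-uniform particle approximation for a general class of models.

The integer $c$ has relatives in discrete settings. These include the ergodic theory of countable chains in random environments (Cogburn 1984), the class degree of a factor code (Allahbakhshi and Quas 2013) and the dark subspaces of quantum trajectories (Maassen and Kümmerer 2006).

Section 2 describes the model and the algorithm. Section 3 deals with the exact filter, section 4 with the particle filter, and section 5 with TMM. The two longer proofs are in the appendices.

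## 2 Pairwise Markov Models

Let $x_n$ and $y_n$ take values in standard Borel spaces, and set $z_n=(x_n,y_{n-1})$. We assume that $z$ is a homogeneous Markov chain with kernel $P$ on a Borel set $S$. The observations are $y_0,y_1,\dots$ A *law* is a probability measure on $S$. We write $\|\cdot\|$ for the total variation norm, so that mutually singular laws are at distance 2.

Our standing assumption is the following.

**(H1)** There is an invariant law $\rho$ under which the chain is ergodic, and $P(z,\cdot)\ll\rho$ for all $z\in S$.

This covers every stationary ergodic chain with a transition density with respect to a $\sigma$-finite measure. Indeed $\rho$ then has a density too, and $P(z,\cdot)$ gives no mass to its zero set for $\rho$-almost every $z$. These states form an absorbing set, which we take as $S$.

Fix a law $R$ equivalent to $\rho$ and write $P(z,dz')=q(z,z')R(dz')$. Disintegrate $R=\int\mu(dy)\lambda_y$ along the observed coordinate, and set
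$$Q_y(z,dz')=q(z,z')\lambda_y(dz'),\qquad g(z,y)=Q_y(z,S),\qquad aq(z')=\int a(dz)\,q(z,z').$$
Thus $g$ is the likelihood $p(y_n|x_n,y_{n-1})$, and $Q_y/g$ is the transition $p(x_{n+1}|x_n,y_n,y_{n-1})$.

For a word $w=y_{0:n-1}$ and a law $a$, let
$$Q_w=Q_{y_0}\cdots Q_{y_{n-1}},\qquad Z_a(w)=aQ_w(S),\qquad \Phi_wa=\frac{aQ_w}{Z_a(w)},$$
with $\Phi_wa=0$ if $Z_a(w)\notin(0,\infty)$. We write $dw$ for $\mu^{\otimes n}(dw)$, and $z$ in place of $\delta_z$.

When $z_0\sim a$, expectations are denoted by $E_a$ and the distribution of $y_{0:\infty}$ by $L_a$. The marginals of $L_a$ have densities $Z_a$, and the law of $z_n$ given $y_{0:n-1}$ is
$$p_n=\Phi_{y_{0:n-1}}a .$$
We have $\|L_a-L_b\|\le\|a-b\|$, and $L_a\ll L_\rho$ by (H1). The identity $Z_a(\Phi_wa-\Phi_wb)=(a-b)Q_w+(Z_b-Z_a)\Phi_wb$ gives, for words of any fixed length,
$$\int Z_a(w)\,\|\Phi_wa-\Phi_wb\|\,dw\le2\|a-b\|.\tag{1}$$

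We study the algorithm of Desbouvries and Pieczynski with the transition of $x$ as importance function and multinomial resampling at each step.

**Particle filter for PMM.** Set $\hat p_0=a$. For $n\ge0$:

- **Draw** $\xi_n^1,\dots,\xi_n^N$ independently from $\hat p_n$, and let $\eta_n$ be their empirical law.
- **Compute the weights** $\omega_n^i\propto g(\xi_n^i,y_n)$, with sum 1.
- **Set** $\hat p_{n+1}=\Phi_{y_n}\eta_n$. This is the mixture, with weights $\omega_n^i$, of the transitions from the $\xi_n^i$.

Then $\hat F_nf=\sum_i\omega_n^if(\xi_n^i,y_n)$ estimates $F_nf=E_a[f(z_n,y_n)\mid y_{0:n}]$. If all the weights vanish, the outputs are set to 0 from then on.

We call the particle filter *uniformly consistent from $a$* if, for every bounded measurable $f$,
$$\lim_{N\to\infty}\ \sup_nE_a|\hat F_nf-F_nf|=0 .$$

## 3 The exact filter in the long run

We say that the filter *forgets* if $E_a\|\Phi_{y_{0:n-1}}a-\Phi_{y_{0:n-1}}b\|\to0$ whenever $a\ll b$.

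**Definition.** Two laws $a,b$ are *twins* if $L_a=L_b$ and $aQ_w\perp bQ_w$ for almost every word $w$ of each length. The *ambiguity* $c\ge1$ of the model is the supremum of the sizes of families of pairwise twins.

Twins prevent forgetting: if $a,a'$ are twins and $b=(a+a')/2$, then $\|\Phi_wa-\Phi_wb\|=1$ for $L_a$-almost every word. The next result shows that nothing else does, and describes what the filter can remember.

**Theorem 1.** *Assume (H1). Then $c$ is finite, and the following hold.*

*(i) For the two-sided stationary chain, the law of $z_0$ given $y_{-\infty:-1}$ is almost surely*
$$\pi_0=\frac1c\sum_{i=1}^c\pi^i,$$
*where $\pi^1,\dots,\pi^c$ are pairwise twins depending measurably on $y_{-\infty:-1}$. The law of $z_0$ given $\bigcap_{k<0}\sigma(z_{-\infty:k},y_{-\infty:-1})$ is one of the $\pi^i$, each with probability $1/c$ given $y_{-\infty:-1}$.*

*(ii) There are laws $\kappa^1(w),\dots,\kappa^c(w)$ such that, for every initial law $a$, the distance from $p_n$ to the convex hull of the $\kappa^i(y_{0:n-1})$ tends to 0 in mean.*

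*(iii) The following are equivalent: $c=1$; the filter forgets; the law-valued Markov chain $(p_n)$ has a unique invariant distribution.*

**Proof.** See Appendix A. ■

**Remarks.**

- Part (i) measures the failure of the exchange of intersection and supremum of $\sigma$-fields used by Kunita (1971). The infinitely remote past carries exactly $\log c$ of additional information about the present state.
- The density assumption cannot be replaced by uniform ergodicity. Let the $y_n$ be independent and uniform on the circle, and let $x_{n+1}=x_n+y_n$. Then $z_2$ is independent of $z_0$, but any two distinct initial values of $x$ are twins.

## 4 Particle filter vs. exact filter

### 4.1 A necessary condition, and its sufficiency

The necessary condition holds under (H1) alone.

**Theorem 2.** *Assume (H1) and $c\ge2$, and let $a=\rho$. Then for every $N$,*
$$\liminf_{n\to\infty}E_\rho\|\hat p_n-p_n\|\ge1,\tag{2}$$
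*and the particle filter is not uniformly consistent from $\rho$.*

**Proof.** We work with the two-sided stationary chain and set $\pi_n^i=\Phi_{y_{0:n-1}}\pi^i$. By Theorem 1, these $c$ laws are almost surely mutually singular. Their average is the law $\pi_n$ of $z_n$ given $y_{-\infty:n-1}$. Fix a sequence $y$ for which this holds for all $n$.

For $n\ge1$ let $C_n^i=\{\pi_{n-1}^iq>0\}$. The law $\pi_n^i$ is equivalent to the restriction of $\lambda_{y_{n-1}}$ to $C_n^i$, and $\pi_n^iQ_{y_n}$ is carried by $C_{n+1}^i$. Hence $Q_{y_n}(z,\cdot)$ is carried by $C^i_{n+1}$ for $\lambda_{y_{n-1}}$-almost every $z\in C_n^i$.

Now $\hat p_n\ll\lambda_{y_{n-1}}$. So if all the particles fall in the same $C_n^i$, then almost surely $\hat p_m\ll\pi_m^i$ for every $m>n$. In that case either $\hat p_m=0$ or $\|\hat p_m-\pi_m\|\ge2(1-1/c)$. Either way the distance is at least 1.

This event has conditional probability at least $\max_i\hat p_n(C_n^i)^N$ at time $n$. If it never occurs, the conditional Borel–Cantelli lemma gives $\hat p_n(\bigcup_iC_n^i)\to0$, whereas $\pi_n(\bigcup_iC_n^i)=1$. In all cases $\liminf_n\|\hat p_n-\pi_n\|\ge1$ almost surely. Since $E\|p_n-\pi_n\|\to0$ by (A.1) below, Fatou's lemma gives (2).

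Suppose now that the particle filter is uniformly consistent from $\rho$. Write $\lambda_y$ as the image of Lebesgue measure on $[0,1]$ under a jointly measurable map $t\mapsto\zeta(y,t)$. Set
$$f_t(z,y)=q(z,\zeta(y,t))/g(z,y),$$
with $f_t=0$ where $g\notin(0,\infty)$. For almost every $t$, the numbers $F_nf_t$ and $\hat F_nf_t$ are the densities of $p_{n+1}$ and $\hat p_{n+1}$ at $\zeta(y_n,t)$. Therefore
$$\sup_nE\|\hat p_{n+1}-p_{n+1}\|\le2\int_0^1\sup_nE(F_nf_t-\hat F_nf_t)^+\,dt .$$
By stationarity the integrand is at most $Ef_t(z_0,y_0)$, which is integrable in $t$. For each $K$ it is also at most
$$\sup_nE|F_n(f_t\wedge K)-\hat F_n(f_t\wedge K)|+E(f_t(z_0,y_0)-K)^+ .$$
Letting $N\to\infty$ and then $K\to\infty$, we see that the integrand tends to 0 for almost every $t$. Dominated convergence then contradicts (2). ■

For the converse we add one assumption.

**(H2)** The law $R$ can be chosen so that $q\le M$ for a constant $M$. Moreover $\inf_zg(z,y)\ge g_-(y)>0$ for $\mu$-almost every $y$, for some measurable $g_-$.

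In terms of Lebesgue densities, it suffices that $\sup_zp(z'|z)$ be integrable in $z'$ and that $\inf_zp(y|z)>0$ for each $y$. No moment of $1/g_-$ is required. The transition density of $x$ may vanish on sets which depend on the observations.

**Theorem 3.** *Assume (H1), (H2) and $c=1$. There is a constant $C$ such that, for all initial laws $a$, all $N\ge1$, all $n\ge0$ and all measurable $f$ with $|f|\le1$,*
$$E_a\|\hat p_n-p_n\|\le\frac C{\sqrt N},\qquad E_a|\hat F_nf-F_nf|\le\frac C{\sqrt N}.$$

**Proof.** See Appendix B. ■

Together the three theorems give a dichotomy, with no intermediate rate.

**Corollary.** *Under (H1) and (H2), the following are equivalent:*

1. *the model has no twins;*
2. *the filter forgets;*
3. *the particle filter is uniformly consistent from $\rho$;*
4. *its error is $O(N^{-1/2})$ uniformly in time and in the initial law.*

**Remark.** Some lower bound on the likelihood is needed. If the $x_n$ are independent fair bits and $y_n=x_n$, then $c=1$, but all the weights vanish with probability $2^{-N}$ at each step.

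### 4.2 HMM and general PMM

The absence of twins can often be checked directly.

**Proposition 1.** *Assume (H1). Then $c=1$ in each of the following cases.*

*(a) $L_a\ne L_b$ whenever $a\perp b$.*

*(b) There is a set of words $w$, of positive stationary probability, for which no two nonzero measures $Q_w(z,\cdot)$, $Q_w(z',\cdot)$ are mutually singular.*

*(c) The model is an HMM with independent noise and positive likelihood, and the kernel $K$ of $x$ satisfies $\|\nu K^n-\nu'K^n\|\to0$ for all initial distributions $\nu,\nu'$.*

**Proof.** (a) Twins are mutually singular, since $(a\wedge b)Q_w=0$ for almost every $w$.

(b) Suppose $c\ge2$. With positive probability, $w=y_{0:n-1}$ lies in the given set while $\pi^1Q_w$ and $\pi^2Q_w$ are nonzero and carried by disjoint sets. Each of these two sets then carries some nonzero $Q_w(z,\cdot)$, a contradiction.

(c) If $\nu$ is the $x$-marginal of $a$, then that of $aQ_w$ is equivalent to $\nu K^n$ for almost every $w$ of length $n$. Twins would thus give $\nu K^n\perp\nu'K^n$ for all $n$. ■

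Condition (a) is a form of observability (van Handel 2009c), and (b) weakens the subrectangularity condition of Kaijser (1975). In case (c), forgetting is due to van Handel (2009a). The failure described in Theorem 2 therefore cannot occur in these classical HMM. It does occur in PMM with a positive likelihood, as the next section shows.

## 5 Triplet Markov Models

If $(x,r,y)$ is a TMM, then $(x^*,y)$ is a PMM with $x^*=(x,r)$. Theorems 1 to 3 apply to it, and $c$ is then the ambiguity of $(x,r)$. An auxiliary process with finitely many values is enough to produce any ambiguity and to spoil the estimate of $x$ itself.

**Proposition 2.** *Let $m\ge2$ and $r_n\in\{0,\dots,m-1\}$, and let the $u_n,v_n$ be independent standard Gaussian variables. The TMM*
$$y_n=\tanh(x_n-r_n)+v_n,\qquad r_{n+1}=r_n+1_{\{y_n>0\}}\bmod m,\qquad x_{n+1}=r_{n+1}+u_n$$
*satisfies (H1) and (H2), and has $c=m$. For $a=\rho$, the $x$-marginal of $p_n$ is $\frac1m\sum_j\mathcal N(j,1)$. For every $N$, almost surely, that of $\hat p_n$ is a single Gaussian $\mathcal N(j_n,1)$ for all large $n$.*

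**Proof.** Let $\varphi$ be the standard Gaussian density. The transition density is at most $\varphi(x'-r')\sup_{|s|\le1}\varphi(y-s)$, which is integrable. The likelihood is at least $\inf_{|s|\le1}\varphi(y-s)>0$.

An invariant law is obtained by taking $r_0$ uniform, $x_0-r_0$ standard Gaussian and $y_{-1}$ distributed as $\tanh(u_0)+v_0$, independently. Its density is positive, and so is the $m$-step transition density. This proves (H1) and (H2).

The $m$ initial states with $x_0=r_0=j$ give the same observation law. Given the observations, they lead to distinct values of $r_n$, so $c\ge m$. After one step every filter is a mixture of the same $m$ laws, one for each value of $r$, so $c\le m$.

Under $\rho$, the variable $r_n$ is uniform and independent of the observations, which gives $p_n$. Finally, at each step all the particles choose the same parent with probability at least $N^{-N}$. From then on they share the same value of $r$. ■

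If $r_{n+1}$ is instead redrawn uniformly with any fixed positive probability, the transition density becomes positive. Proposition 1(b) and Theorem 3 then restore the uniform rate $N^{-1/2}$.

## 6 Concluding remarks

For homogeneous ergodic PMM and TMM with a transition density, we have shown that:

- the exact filter retains, of its initial law, at most the weights of $c<\infty$ components;
- the bootstrap particle filter is uniformly consistent from the stationary law only if $c=1$;
- under (H2) this condition is sufficient and gives the rate $N^{-1/2}$.

Theorem 2 concerns the recursive algorithm of section 2; other resampling schemes, or restarts over a sliding window, are not covered. For a TMM the criterion concerns the pair $(x,r)$. When $c\ge2$, we have not determined in general whether $x$ alone is still estimated correctly.

## A Proof of Theorem 1

We work with the two-sided stationary chain. Let
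$$\mathcal F_k=\sigma(z_j,\,j\le k),\qquad\mathcal Y_n=\sigma(y_j,\,j<n),\qquad\mathcal G_n=\bigcap_{k<n}(\mathcal F_k\vee\mathcal Y_n),$$
so that $\mathcal Y_n\subset\mathcal G_n\subset\mathcal F_n$. Let $\pi_n$, $\Pi_n$ and $\Pi_{k,n}$ be stationary versions of the laws of $z_n$ given $\mathcal Y_n$, $\mathcal G_n$ and $\mathcal F_k\vee\mathcal Y_n$. The first two are the minimal and maximal filters of Kunita (1971), and $\Pi_{k,n}=\Phi_{y_{k:n-1}}z_k$.

**Step 1: convergence in total variation.** Let $\nu\ll\lambda_{y_{-1}}$ be a random law. Let $\mathcal H_j$ be a monotone sequence of $\sigma$-fields containing $\sigma(y_{-1})$, with limit $\mathcal H$. Then
$$E\big\|E[\nu|\mathcal H_j]-E[\nu|\mathcal H]\big\|\to0 .$$
This is the $L^1$ martingale convergence theorem, applied to the density of $\nu$ under the measure $\Pr(d\omega)\lambda_{y_{-1}(\omega)}(dz)$. Taking $\nu=\Pi_{-1,0}$, we get
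$$E\|\Pi_{-n,0}-\Pi_0\|\to0,\qquad E\|\Phi_{y_{-n:-1}}\rho-\pi_0\|\to0.\tag{A.1}$$

We have $\pi_{n+1}=\Phi_{y_n}\pi_n$ and $\Pi_{k,n+1}=\Phi_{y_n}\Pi_{k,n}$. Apply (1) to $\Pi_{k,n}$ and $\Pi_n$, conditionally on $\mathcal F_k\vee\mathcal Y_n$, and let $k\to-\infty$. This gives $\Pi_{n+1}=\Phi_{y_n}\Pi_n$.

**Step 2: the two filters predict the same observations.** We use the theorem of Blackwell and Dubins (1962). If $L\ll L'$ are distributions of a sequence in a standard Borel space, their conditional distributions of the future given the first $n$ terms merge in total variation, $L$-almost surely.

Apply it to $L_z\ll L_\rho$, integrate over $z\sim\rho$ and shift time. This gives $E\|L_{\Pi_{-n,0}}-L_{\Phi_{y_{-n:-1}}\rho}\|\to0$. By (A.1) and stationarity,
$$L_{\Pi_k}=L_{\pi_k}\quad\text{almost surely.}\tag{A.2}$$
Given $\mathcal G_k$, the word $y_{k:n-1}$ has a density. Hence $Z_{\Pi_k}(y_{k:n-1})=Z_{\pi_k}(y_{k:n-1})$ almost surely.

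**Step 3: the ratio of the two filters is constant.** By Step 2, the densities of $\pi_n$ and $\Pi_n$ with respect to $\lambda_{y_{n-1}}$ are $\pi_{n-1}q$ and $\Pi_{n-1}q$, divided by the same number. Let
$$C_n=\{\Pi_{n-1}q>0\},\qquad U_n=\pi_{n-1}q/\Pi_{n-1}q\ \text{ on }C_n .$$
Then $1_{C_n}\pi_n=U_n\Pi_n$. The stationary sequence $u_n=U_n(z_n)$ is almost surely positive, and $Eu_n=E\pi_n(C_n)\le1$.

Given $\mathcal G_0$, the pair $(z_0,z_1)$ has distribution $\Pi_0(dz)q(z,z')R(dz')$. Therefore
$$E[u_0\mid\mathcal G_0,z_1]=\frac{(U_0\Pi_0)q(z_1)}{\Pi_0q(z_1)}\le\frac{\pi_0q(z_1)}{\Pi_0q(z_1)}=u_1 .$$
Since $Eu_0=Eu_1$, equality holds. Since also $E\sqrt{u_0}=E\sqrt{u_1}$, the equality case of Jensen's inequality gives $u_0=u_1$.

By ergodicity $u_n$ is a constant, which we write $1/d$ with $1\le d<\infty$. As $z_n$ has law $\Pi_n$ given $\mathcal G_n$, we obtain
$$\Pi_n=d\,1_{C_n}\pi_n,\qquad\pi_n(C_n)=1/d.\tag{A.3}$$
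For $k<n$, let $w=y_{k:n-1}$ and $Z=Z_{\pi_k}(w)$. The recursion for $\Pi$ gives the first identity below, and subtracting it from the recursion for $\pi$ gives the second:
$$(1_{C_k}\pi_k)Q_w=Z\,1_{C_n}\pi_n,\qquad(1_{S\setminus C_k}\pi_k)Q_w=Z\,1_{S\setminus C_n}\pi_n.\tag{A.4}$$

**Step 4: $d$ is an integer and $c\ge d$.** Let $(z'_j)_{j\le0}$ be a copy of $(z_j)_{j\le0}$, conditionally independent of it given $\mathcal Y_0$. Primes denote the objects built from this copy.

By (A.4), for $\pi_k$-almost every $z$ the measure $Q_{y_{k:-1}}(z,\cdot)$ is carried by $C_0$ or by its complement. Given $\mathcal F_0$, the law of $z'_k$ is that of $z_k$ given $\mathcal Y_0$, which is absolutely continuous with respect to $\pi_k$. Hence $\Pi'_{k,0}(C_0)\in\{0,1\}$, and by (A.1),
$$\Pi_0'(C_0)\in\{0,1\}\quad\text{almost surely.}$$
If this value is 1, then $\Pi_0'\le d\,1_{C_0}\pi_0=\Pi_0$ by (A.3), so $\Pi_0'=\Pi_0$. If it is 0, then $\Pi_0'\ne\Pi_0$. Consequently
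$$\Pr(\Pi_0'=\Pi_0\mid\mathcal F_0)=E[\Pi_0'(C_0)\mid\mathcal F_0]=\pi_0(C_0)=1/d .$$
The distribution of $\Pi_0$ given $\mathcal Y_0$ thus consists of atoms of mass $1/d$. So $d$ is an integer, and this distribution is uniform on $d$ laws $\pi^1,\dots,\pi^d$ with average $\pi_0$. We enumerate them measurably by embedding the space of laws in $[0,1]$.

By (A.2), $L_{\pi^i}=L_{\pi_0}$ for every $i$. Given $\mathcal G_0$, the word $y_{0:n-1}$ has density $Z_{\Pi_0}$. So (A.4) with $k=0$ shows that, almost surely,
$$\Pi_0Q_w\perp(\pi_0-\Pi_0/d)Q_w\quad\text{for almost every }w,$$
the relation being trivial where $Z_{\Pi_0}(w)=0$. This holds for each atom, so the $\pi^i$ are pairwise twins and $c\ge d$.

**Step 5: arbitrary initial laws, and $c\le d$.** For $w$ of length $n$, let $\kappa^i(w)=E[\pi^i\mid y_{-n:-1}=w]$. Step 1 gives $E\|\kappa^i(y_{-n:-1})-\pi^i\|\to0$. With (A.1) and a shift of time,
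$$E\min_i\|\Phi_{y_{1:n-1}}z_1-\kappa^i(y_{0:n-1})\|\to0 .$$
The quantity under the expectation is a bounded function of $z_{1:n}$. For any initial law $a$, the distribution of $z_{1:\infty}$ is absolutely continuous with respect to the stationary one. So the convergence also holds under $E_a$. Since
$$p_n=E_a[\Phi_{y_{1:n-1}}z_1\mid y_{0:n-1}]$$
and the distance to a convex set is convex, (ii) holds with $d$ in place of $c$.

Suppose that $a_1,\dots,a_{d+1}$ are pairwise twins. They have the same observation law. So there is a word $w$ for which the $\Phi_wa_j$ are mutually singular laws, each at distance less than $1/(2d)$ from a mixture of the $\kappa^i(w)$.

Each such mixture dominates $\kappa^i(w)/d$ for some $i$, and two indices $j$ must share the same $i$. A set $A$ separating the two corresponding filters then satisfies $\kappa^i(w)(A)<1/2$ and $\kappa^i(w)(S\setminus A)<1/2$. This is impossible. Hence $c=d$, which proves (i) and (ii).

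**Step 6: proof of (iii).** If $c=1$ and $a\ll b$, then $L_a\ll L_b$, and by (ii) both filters approach $\kappa^1$ in $L_a$-probability. So the filter forgets. If $c\ge2$ it does not, as noted in section 3.

The distributions of $\pi_0$ and $\Pi_0$ are both invariant for the filter chain. If they coincide, then $E\,\Pi_0(A)^2=E\,\pi_0(A)^2$ for all $A$. As $\pi_0=E[\Pi_0|\mathcal Y_0]$, this forces $\Pi_0=\pi_0$ and $c=1$.

Conversely, let $c=1$ and let $\Lambda$ be an invariant distribution. Its barycentre is $P$-invariant, hence equal to $\rho$ by (H1). Draw $a\sim\Lambda$ and then $y\sim L_a$. Then $y\sim L_\rho$, each $p_n$ has distribution $\Lambda$, and $E\|p_n-\kappa^1(y_{0:n-1})\|\to0$. This determines $\Lambda$. ■

## B Proof of Theorem 3

Throughout, $C$ denotes constants which depend only on the model, and $T=\lceil\sqrt N\rceil$. We discard the null set of letters $y$ for which (H2) fails. Then $Z_a(w)\ge g_-(w)>0$ for all laws $a$, where $g_-(w)$ is the product of $g_-$ over the letters of $w$. Suprema and projections of Borel objects are universally measurable, which is enough for the integrals below.

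We first control the error up to time $T$. We then identify classes of laws inside which the particle filter recovers from any error. Finally we show that, with high probability, it has entered the right class by time $T$.

### B.1 An exponential estimate

For words $w$ of length $n$, set
$$\Delta(w)=\sup_{a,b}Z_a(w)Z_b(w)\|\Phi_wa-\Phi_wb\|,\qquad\theta_n=\int\sqrt{\Delta(w)}\,dw,$$
$$\Gamma_n(z,a)=\int Z_z(w)\|\Phi_wz-\Phi_wa\|\,dw .$$
The submultiplicativity argument below is adapted from Benoist et al. (2019), who use it for finite matrices.

**Lemma 1.** *The sequence $\theta_n$ tends to 0 exponentially fast. For all laws $a,b$,*
$$\int\min(Z_a,Z_b)\,\|\Phi_wa-\Phi_wb\|\,dw\le2\theta_n,\qquad\int a(dz)\Gamma_n(z,a)\le2\theta_n.\tag{B.1}$$

**Proof.** The expression $W_w(a,b)=Z_b(w)\,aQ_w-Z_a(w)\,bQ_w$ extends to an antisymmetric bilinear map on signed measures, of norm $\Delta(w)$. For laws $a,b$,
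$$\|W_w(a,b)\|=\|W_w(a-b,b)\|\le\Delta(w)\|a-b\|.$$
Applying this to $\Phi_ua$ and $\Phi_ub$ gives $\Delta(uw)\le\Delta(u)\Delta(w)$. Hence $\theta_{m+n}\le\theta_m\theta_n$. The $\theta_n$ are finite, so it suffices to show that $\theta_n\to0$.

Since $aQ_y\le M\lambda_y$ for every law $a$, bilinearity and the triangle inequality give
$$\Delta(yw)\le2M^2Z_{\lambda_y}(w)\int\lambda_y(dz)\,Z_z(w)\,\|\Phi_wz-\kappa^1(w)\| .$$
By the Cauchy–Schwarz inequality,
$$\theta_{n+1}^2\le2M^2\int R(dz)\,E_z\|p_n-\kappa^1(y_{0:n-1})\| .$$
This tends to 0 by Theorem 1(ii), because $c=1$.

Finally, both $\min(Z_a,Z_b)\|\Phi_wa-\Phi_wb\|$ and
$$\int a(dz)Z_z\|\Phi_wz-\Phi_wa\|\le\min(2Z_a,\Delta/Z_a)$$
are at most $\sqrt{2\Delta(w)}$. This gives (B.1). ■

### B.2 The error up to time $T$

Let $\gamma_n=aQ_{y_{0:n-1}}=Z_np_n$. Let $\hat Z_n=\prod_{k<n}\eta_k(g(\cdot,y_k))$ and $\hat\gamma_n=\hat Z_n\hat p_n$. We use the classical decomposition (see e.g. Cérou et al. 2011)
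$$\hat\gamma_n-\gamma_n=\sum_{k<n}\varepsilon_kQ_{y_{k+1:n-1}},\qquad\varepsilon_k=\hat Z_k(\eta_k-\hat p_k)Q_{y_k}.\tag{B.2}$$
Given $y$, the terms are martingale differences. In particular $E[\hat\gamma_n|y]=\gamma_n$.

**Lemma 2.** *For all $a$ and all $n\le T$,*
$$\Pr\nolimits_a(\hat Z_n<Z_n/2)\le C/\sqrt N,\qquad E_a\|\hat p_n-p_n\|\le C/\sqrt N .$$

**Proof.** Let $E^\circ$ denote expectation when the algorithm is run on independent observations of distribution $\mu$. For quantities which involve only $y_{0:n-1}$ and the algorithm, $E_a[\,\cdot\,]=E^\circ[Z_n\,\cdot\,]$.

Set $H_{k,n}=Z_{\lambda_{y_k}}(y_{k+1:n-1})$, so that $Q_{y_{k:n-1}}1\le MH_{k,n}$ and $E^\circ H_{k,n}=1$. Define
$$v_n=Z_n+\frac MN\sum_{k<n}v_kH_{k,n}.$$
Under $E^\circ$, the variables $v_k$ and $H_{k,n}$ are independent. So $E^\circ v_n=(1+M/N)^n$.

We claim that $E[\hat Z_n\hat\gamma_n|y]\le v_n\gamma_n$. Test (B.2) against 1 and against a bounded $\phi\ge0$. Given $y$, the covariance of the two $k$-th terms is at most
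$$\frac1NE\big[\hat Z_k\hat\gamma_k(Q_{y_{k:n-1}}1\cdot Q_{y_{k:n-1}}\phi)\,\big|\,y\big]\le\frac MNH_{k,n}v_k\gamma_n(\phi),$$
by induction. Summing over $k$ proves the claim. Hence
$$E_a(\hat Z_n/Z_n-1)^2\le(1+M/N)^n-1,$$
and Chebyshev's inequality gives the first bound.

The density of $\varepsilon_k$ with respect to $\lambda_{y_k}$ is $\hat Z_k(\eta_k-\hat p_k)q$. Since $q^2\le Mq$, its absolute value at $z'$ has expectation, given $y$, at most
$$\sqrt{M/N}\;E\big[(\hat Z_k\,\hat\gamma_kq(z'))^{1/2}\,\big|\,y\big]\le\sqrt{M/N}\,\big(Z_k\,\gamma_kq(z')\big)^{1/2}.$$

Apply the linear map $\sigma\mapsto\sigma-\sigma(S)p_n$ to (B.2). It sends $\gamma_n$ to 0 and $\hat\gamma_n$ to $\hat Z_n(\hat p_n-p_n)$. For $w=y_{k+1:n-1}$, it sends $Q_w(z',\cdot)$ to $Z_{z'}(w)(\Phi_wz'-\Phi_wp_{k+1})$. We integrate over $w$ and write $\Gamma=\Gamma_{n-k-1}(\cdot,p_{k+1})\le2$. The Cauchy–Schwarz inequality and (B.1) give
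$$E^\circ\big[\hat Z_n\|\hat p_n-p_n\|\big]\le\sum_{k<n}E^\circ|\varepsilon_k|(\Gamma)\le\sqrt{\frac MN}\sum_{k<n}E^\circ\sqrt{Z_k\,\gamma_{k+1}(\Gamma^2)}\le\sqrt{\frac MN}\sum_{j\ge0}2\sqrt{\theta_j},$$
where we used $E^\circ\sqrt{Z_kZ_{k+1}}\le1$. The second bound now follows from
$$E_a\|\hat p_n-p_n\|\le2\Pr\nolimits_a(\hat Z_n<Z_n/2)+2E^\circ\big[\hat Z_n\|\hat p_n-p_n\|\big].\qquad■$$

### B.3 Pure laws

Define the overlap
$$o(a,b)=1-\tfrac12\|L_a-L_b\|=\inf_A\{L_a(A)+1-L_b(A)\}.$$
Since $aP\le MR$, all the $L_a$ are bounded by $M$ times one probability measure. So a family of laws with pairwise zero overlaps has at most $M$ members. Let $D$ be the largest size of such a family. We call a law *pure* if it belongs to such a family of size $D$.

**Lemma 3.**

*(a) Every pure law is carried by a Borel set on which all laws are pure.*

*(b) If $a$ is pure, so is $\Phi_wa$ for almost every $w$.*

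*(c) There is $\epsilon>0$ such that $o(a,b)\ge\epsilon$ whenever $(a+b)/2$ is pure.*

**Proof.** (a) Let $a,a_2,\dots,a_D$ have pairwise zero overlaps. Choose $A$ with $L_a(A)=1$ and $L_{a_j}(A)=0$ for all $j\ge2$. The set $\{z:L_z(A)=1\}$ has the required properties.

(b) Conditioning on the first observations gives
$$o(a,b)\ge\int g_-(w)\,o(\Phi_wa,\Phi_wb)\,dw.\tag{B.3}$$
So zero overlaps are preserved for almost every $w$.

(c) If $(a+b)/2$ is pure, both $a$ and $b$ have zero overlap with the other $D-1$ members of its family. So if (c) fails, there is a sequence of $(D+1)$-tuples of laws whose pairwise overlaps all tend to 0. By (B.3) and Fatou's lemma, the same holds along a subsequence for their images under $\Phi_u$, for some fixed word $u=(y,y')$ of length 2.

The set of all $\Phi_ua$ is relatively compact in total variation. Indeed the densities of the $aQ_y$ are bounded by $M$. The bounded kernel $q$ defines a Hilbert–Schmidt operator from $L^2(\lambda_y)$ to $L^2(\lambda_{y'})$, and $Z_a(u)\ge g_-(u)$.

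Passing to a limit, we obtain $D+1$ laws with pairwise zero overlaps. This contradicts the definition of $D$. ■

Let $e_m(b,\hat b)$ be the expectation of $\|\hat p_m-p_m\|$ when the true initial law is $b$ but the algorithm starts from $\hat p_0=\hat b$. By (1) and $\|L_b-L_{b'}\|\le\|b-b'\|$,
$$e_m(b,\hat b)\le e_m(b',\hat b)+3\|b-b'\|.\tag{B.4}$$

**Lemma 4.** *If $(b+\hat b)/2$ is pure, then $e_m(b,\hat b)\le3\|b-\hat b\|+C/\sqrt N$ for all $m\ge0$.*

**Proof.** For words of length $T$, we use
$$Z_b\le(Z_b-2Z_{\hat b})^++2\min(Z_b,Z_{\hat b}).$$
Against the first term we bound the error by 2. Against the second we pass through $\Phi_w\hat b$ and use (B.1). This gives
$$e_T(b,\hat b)\le2\int(Z_b-2Z_{\hat b})^+dw+2e_T(\hat b,\hat b)+4\theta_T .$$
The last two terms are at most $C/\sqrt N$ by Lemmas 1 and 2.

Let $t=\|b-\hat b\|/2\le1$. If $t>0$, let $b'=(b-\hat b)^+/t$. Then $b\le\hat b+tb'$, so
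$$Z_b-2Z_{\hat b}\le t(Z_{b'}-Z_{\hat b}).$$
By Lemma 3(a), $(b'+\hat b)/2$ is pure. By Lemma 3(c), $\int(Z_{b'}-Z_{\hat b})^+dw\le1-\epsilon$. Therefore, for $t=0$ as well,
$$e_T(b,\hat b)\le(1-\epsilon)\|b-\hat b\|+C/\sqrt N.\tag{B.5}$$

The pair $(p_n,\hat p_n)$ is a Markov chain, and $(p_n+\hat p_n)/2$ almost surely remains pure. Indeed sampling preserves purity by Lemma 3(a), and updating preserves it by Lemma 3(a) and (b). We may thus iterate (B.5):
$$e_{jT}(b,\hat b)\le\|b-\hat b\|+C/(\epsilon\sqrt N)\quad\text{for all }j.$$
For $r<T$, Lemma 2 and (B.4) give $e_r(b,\hat b)\le3\|b-\hat b\|+C/\sqrt N$ for all pairs of laws. The Markov property at time $jT$ completes the proof. ■

### B.4 The error after time $T$

Let $a_1$ be a pure law. By Lemma 3(a) and (b), $\delta_z$ is pure for $a_1P$-almost every $z$. Since $a_1P\ll\rho$, there is a Borel set $B$ of such states with $\rho(B)>0$.

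Let $\tau$ be the first $k\ge1$ with $z_k\in B$. By ergodicity, and because $aP\le MR$ with $R\ll\rho$, we have $\sup_a\Pr_a(\tau>n)\to0$. By the Markov property this convergence is exponential.

Define the random law
$$b=\begin{cases}\Phi_{y_{\tau:T-1}}z_\tau&\text{if }\tau\le T/2,\\ \Phi_{y_{0:T-1}}a_1&\text{otherwise.}\end{cases}$$
It is almost surely pure, and $b\ll\lambda_{y_{T-1}}$. By (B.1),
$$E_a\|\Phi_{y_{k:T-1}}z_k-p_T\|=E_a\int p_k(dz)\Gamma_{T-k}(z,p_k)\le2\theta_{T-k}.$$
Consequently
$$E_a\|b-p_T\|\le2\Pr\nolimits_a(\tau>T/2)+2\sum_{k\le T/2}\theta_{T-k}\le CN^{-3/2}.\tag{B.6}$$

Let $G$ be the set where the density of $b$ is positive, and let $s=\hat p_T(S\setminus G)$. The algorithm depends on the trajectory $z$ only through $y$. So
$$E[\hat Z_Ts\mid z]=Z_T\,p_T(S\setminus G)\le Z_T\|b-p_T\|.$$
With Lemma 2 and (B.6), this yields
$$E_a\min(1,Ns)\le\Pr\nolimits_a(\hat Z_T<Z_T/2)+2N\,E_a\|b-p_T\|\le C/\sqrt N.\tag{B.7}$$

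Let $\hat b=\hat p_T(\cdot\,|G)$, or $\hat b=b$ if $s=1$. Then $\hat b\ll b$, so $(b+\hat b)/2$ is pure. Also $\|\hat b-\hat p_T\|\le2s$. Samples of size $N$ from $\hat b$ and from $\hat p_T$ can therefore be coupled so as to differ with probability at most $\min(1,Ns)$. By (B.4) and Lemma 4, for every $m\ge1$,
$$e_m(p_T,\hat p_T)\le3\|p_T-b\|+2\min(1,Ns)+3\|b-\hat b\|+C/\sqrt N,$$
and $\|b-\hat b\|\le\|b-p_T\|+\|p_T-\hat p_T\|+2s$. Taking expectations and using Lemma 2, (B.6) and (B.7), we obtain
$$E_a\|\hat p_{T+m}-p_{T+m}\|=E_a\,e_m(p_T,\hat p_T)\le C/\sqrt N .$$
Together with Lemma 2, this is the first bound of the theorem.

For the second, write $g$ and $f$ for $g(\cdot,y_n)$ and $f(\cdot,y_n)$. Since $|\hat F_nf|\le1$,
$$p_n(g)\,|\hat F_nf-F_nf|\le|(\eta_n-p_n)(fg)|+|(\eta_n-p_n)(g)| .$$
Given $y_{0:n-1}$ and $\eta_n$, the observation $y_n$ has density $y\mapsto p_n(g(\cdot,y))$ with respect to $\mu$. As $g\le M$, we conclude that
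$$E_a|\hat F_nf-F_nf|\le2M\big(E_a\|\hat p_n-p_n\|+N^{-1/2}\big).\qquad■$$
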